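# CONVERGENCE OF THE HOMOTOPY PATH FOR AFFINE SYSTEMS WHEN THE JACOBIAN TRANSFORMATION IS REPLACED BY A RANDOM ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The homotopy path followed by scalar and vector labels can diverge even for a nonsingular affine system in $R^n$. We show that multiplying such a system by a uniformly random orthogonal matrix makes the path converge with probability at least $2^{-n}$. No matrix chosen independently of the system guarantees more. For Turing condition number at most $\kappa$, the best guarantee is $\exp(-\Theta(\min\{n,1+\sqrt{n\ln\kappa}\}))$, and the same transformation attains this order in the exponent.

## 1. INTRODUCTION

Simplicial homotopy algorithms go back to Eaves [2] and Merrill [10]. Merrill's method solves $f(x)=0$ from a starting point $\omega$ by tracking the zeros of $tf(x)+(1-t)(x-\omega)$. Garcia and Gould [8] showed that scalar labels, which record the least ratio $f_i(x)/(x_i-\omega_i)$, follow the same path under nondegeneracy assumptions as the grid is refined.

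Their paper closes with an affine example whose path diverges. The remedy is to multiply $f$ by its inverse Jacobian, a device due to Fisher, Gould and Tolle [4] and examined further by Wolsey [20] and Todd [18]. These treatments use the Jacobian or an estimate of it. Choosing $\omega$ at random, as in [1], makes the path regular but need not make it bounded.

We ask how much of the remedy depends on knowing the Jacobian. *If the labels are computed from $Af$, with $A$ chosen before $f$ is seen, what chance of convergence can be guaranteed?*

For an affine system with matrix $M$, the issue is whether $AM$ has a negative real eigenvalue. Real eigenvalues are well understood for Gaussian matrices [3], [14] and for products of Gaussian or truncated orthogonal matrices [6], [7]. Reddy [13] treats long products of general isotropic matrices. Tribe and Zaboronski [19] identified the real eigenvalues of large Gaussian matrices with annihilating Brownian motions, which are a fair thinning of coalescing ones, and Forrester [5] used this to study gap probabilities. These results concern special distributions of singular values, or limits. A guarantee for every system requires arbitrary fixed singular values in a fixed dimension, and we know of no earlier sharp bound in that setting.

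Our principal result is that an exact thinning law holds there. Let $M$ be nonsingular and let $Q$ be uniform on the orthogonal group $O(n)$. The number of negative eigenvalues of $QM$ is distributed as the number of heads in a random number $C\le n$ of fair tosses. We deduce that the path converges with probability at least

$$2^{-\min\{n,\;1+\sqrt{(n-1)\ln\kappa(M)/2}\}},\qquad \kappa(M)=\frac{\|M\|_F\|M^{-1}\|_F}{n}.$$

Here $\kappa(M)$ is Turing's condition number, which lies between 1 and the usual one. We then prove that no other law of $A$, orthogonal or not, improves the worst-case value $2^{-n}$. Under a bound on $\kappa$, none improves the exponent by more than an absolute constant factor.

The bounds measure what the Jacobian is worth, and they support estimating it when that is possible. For nonlinear $f$, our convergence guarantees apply only near a nonsingular zero.

## 2. THE TRANSFORMATION AND THE PATH

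Throughout, $n\ge2$, and $A$ and $M$ are real nonsingular $n\times n$ matrices. Let $N(X)$ be the number of negative real eigenvalues of $X$, with multiplicity. Put

$$H(x,t)=tAf(x)+(1-t)(x-\omega),\qquad 0\le t\le1.$$

The path *converges* to a zero $x^*$ of $f$ if an arc in $H^{-1}(0)$ joins $(\omega,0)$ to $(x^*,1)$. The following criterion is standard.

**Lemma 1.** Let $f(x)=M(x-x^*)$. If $N(AM)=0$, the path converges for every $\omega$. Otherwise it fails to converge for almost every $\omega$.

If $f$ is only $C^1$, with $f(x^*)=0$ and Jacobian $M$ at $x^*$, then $N(AM)=0$ implies convergence for all $\omega$ near $x^*$.

*Proof.* In the affine case $H=0$ reads

$$(tAM+(1-t)I)(x-x^*)=(1-t)(\omega-x^*).$$

If $N(AM)=0$, the matrix on the left is invertible throughout $[0,1]$. Otherwise it is singular at some $t_0\in(0,1)$, and there is no solution at $t_0$ unless $\omega-x^*$ lies in its range. For the last assertion, apply the implicit function theorem at $\omega=x^*$ along the compact segment $\{x^*\}\times[0,1]$. #

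We therefore define

$$p(M)=P\{N(QM)=0\},\qquad p^*(n,L)=\sup\ \inf_{\ln\kappa(M)\le L}P\{N(AM)=0\}.$$

Here $Q$ is uniform on $O(n)$, $0\le L\le\infty$, and the supremum is over all probability laws of $A$. By Lemma 1 and Fubini's theorem, $P\{N(AM)=0\}$ is the probability of convergence of the affine path for almost every start.

## 3. THE NUMBER OF NEGATIVE EIGENVALUES

A random matrix $X$ is *isotropic* if $UXV$ has the same law as $X$ for all orthogonal $U,V$. In this section $X$ is isotropic with density $\phi$. Factor $X=UR$, with $U$ orthogonal and $R$ upper triangular with positive diagonal. List that diagonal in reverse order:

$$r_j=R_{n+1-j,\,n+1-j}.$$

We shall express the law of $N(X)$ through the relative order of $r_1,\dots,r_n$.

For a block diagonal matrix $D$, put $\phi^\flat(D)=\int\phi(D+W)\,dW$, integrating over all entries above the diagonal blocks. By isotropy, $\phi^\flat$ depends only on the singular values of the individual blocks. When all blocks are $1\times1$, we write $w$ for $\phi^\flat$. The next lemma is a case of a classical result of Harish-Chandra.

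**Lemma 2.** The function $w$ is symmetric, and even in each variable. The density of $r$ is proportional to $w(r)\prod_j r_j^{j-1}$.

*Proof.* Evenness follows from the preceding remark. The matrices $\begin{pmatrix}a&u\\0&b\end{pmatrix}$ and $\begin{pmatrix}b&u\\0&a\end{pmatrix}$ have the same singular values. Treating two adjacent indices as one block and integrating over $u$ therefore gives symmetry. The Jacobian of $X=UR$ is proportional to $\prod_iR_{ii}^{n-i}$ [11]. #

We next convert a conjugate pair of eigenvalues into two triangular diagonal entries. The computation is of the kind used for the elliptic terms of Selberg's trace formula. Write a function of the singular values of a $2\times2$ matrix as $\psi(\rho,\sigma)$, where $\rho^2$ is their product and $\sigma\ge0$ their difference.

**Lemma 3.** Let $\psi$ be continuous with compact support in the nonsingular matrices. For $1\le j<k$ and $\zeta=a+ib$,

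$$\int_{b>0}\int_R 2\operatorname{Im}(\bar\zeta^{\,j-1}\zeta^{k-1})\,\psi(|\zeta|,|\delta|)\frac{2|\delta|}{\sqrt{\delta^2+4b^2}}\,d\delta\,da\,db$$

$$=2\big(1-(-1)^{k-j}\big)\int_{r_j>r_k>0}\int_R r_j^{j-1}r_k^{k-1}\,\psi\begin{pmatrix}r_j&u\\0&r_k\end{pmatrix}du\,dr_j\,dr_k.$$

*Proof.* On the left put $\zeta=\rho e^{i\theta}$ and $\sigma=|\delta|$. On the right put $r_j=\rho e^s$, $r_k=\rho e^{-s}$ and $\sigma^2=u^2+4\rho^2\sinh^2s$. Let $m=k-j$ and $c=\sigma/(2\rho)$. The two sides become the integrals, against $4\rho^{j+k-2}\sigma\psi\,d\rho\,d\sigma$, of the two sides of

$$\int_0^\pi\frac{\sin m\theta\,d\theta}{\sqrt{c^2+\sin^2\theta}}=\big(1-(-1)^m\big)\int_0^{\operatorname{arsinh}c}\frac{e^{-ms}\,ds}{\sqrt{c^2-\sinh^2s}}.\tag{1}$$

In the half strip $0<\operatorname{Re}\theta<\pi$, $\operatorname{Im}\theta>0$, we have $\operatorname{Re}\sin\theta>0$. Hence the principal branch of $g=(c^2+\sin^2\theta)^{-1/2}$ is holomorphic there. At height $s$ on either vertical side, $g$ equals $(c^2-\sinh^2s)^{-1/2}$ when $\sinh s<c$, and is purely imaginary when $\sinh s>c$. The two singularities are integrable. Apply Cauchy's theorem to $e^{im\theta}g(\theta)$ and take imaginary parts to obtain (1). #

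We specify skew matrices by their entries with $j<k$. A set is *even* if its cardinality is even, and $\Sigma S$ is the sum of the elements of $S$. Three standard identities for Pfaffians of even order will be used:

$$\operatorname{Pf}(B+B')=\sum_{S\text{ even}}(-1)^{\Sigma S-|S|/2}\operatorname{Pf}(B_S)\operatorname{Pf}(B'_{S^c}),\tag{2}$$

$$\operatorname{Pf}(\operatorname{sgn}(y_k-y_j))=\prod_{j<k}\operatorname{sgn}(y_k-y_j)=:\operatorname{sgn}(y),\tag{3}$$

$$\operatorname{Pf}(a_jb_k)=a_1b_2a_3b_4\cdots.\tag{4}$$

For (2), see [16]. Identity (4) follows by induction, on subtracting $a_1/a_2$ times the second row and column from the first. Identity (3) follows from (4) by sorting $y$.

**Definition 1.** For a sequence $y$ of distinct numbers, of even length, let

$$F(y)=\operatorname{Pf}\big(2\cdot\mathbf 1[y_j>y_k]\big).$$

Set $F=1$ on the empty sequence and $F=0$ on sequences of odd length.

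The function $F$ vanishes on nonempty increasing sequences. Moreover, if $y'$ is obtained by exchanging two adjacent entries of $y$, and $y''$ by deleting them, then

$$F(y)+F(y')=2F(y'').\tag{5}$$

Indeed, for even length, (2)–(4) give $F(y)=\sum_{S\text{ even}}(-1)^{\Sigma S}\operatorname{sgn}(y_S)$. In $F(y)+F(y')$, the terms containing both exchanged positions cancel because $\operatorname{sgn}$ changes. Those containing exactly one cancel because $\Sigma S$ changes by one. The remaining terms give $2F(y'')$.

**Lemma 4.** For $0\le z\le1$,

$$Ez^{N(X)}=2^{-n}\sum_{S\subseteq\{1,\dots,n\},\ S\text{ even}}c_S(z)\,EF(r_S),\tag{6}$$

where

$$c_S(z)=(1-z^2)^{|S|/2}\prod_{j\notin S}\big(1+(-1)^{|S\cap[1,j]|}z\big).$$

*Proof.* Both sides are expectations of bounded functions. By approximation in $L^1$, we may take $\phi$ continuous with compact support in the nonsingular matrices.

We use the Jacobian of the real Schur decomposition [3], with the constants given in [6, proof of Theorem 3]. Consider the event that $X$ has real eigenvalues $\lambda_1<\dots<\lambda_{n-2l}$, and eigenvalues $\zeta_1,\dots,\zeta_l$, in random order, in the upper half plane. On this event their joint density is

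$$\frac{\gamma_n}{l!}\,|\Delta|\int_{R^l}\phi^\flat(\lambda_1,\dots,\lambda_{n-2l},Z_1,\dots,Z_l)\prod_{h=1}^l\frac{2|\delta_h|\,d\delta_h}{\sqrt{\delta_h^2+4(\operatorname{Im}\zeta_h)^2}}.$$

Here $\gamma_n$ depends only on $n$, and $\Delta$ is the Vandermonde determinant of all $n$ eigenvalues. The singular values of the block $Z_h$ have product $|\zeta_h|^2$ and difference $|\delta_h|$.

We expand $\Delta$ in the manner of [14]. With $v(\lambda)=\sum_j\lambda^{j-1}e_j$, the number $|\Delta|$ is the coefficient of $e_1\wedge\dots\wedge e_n$ in

$$\bigwedge_{h=1}^l\big(-i\,v(\bar\zeta_h)\wedge v(\zeta_h)\big)\wedge v(\lambda_1)\wedge\dots\wedge v(\lambda_{n-2l}).$$

Each term assigns a pair $j<k$ to each $\zeta_h$, with factor $2\operatorname{Im}(\bar\zeta_h^{\,j-1}\zeta_h^{k-1})$. Let $S$ be the union of these pairs, and put $d_j=(-1)^{j-1}$.

Apply Lemma 3 to each block $Z_h$ in turn. This changes $\phi^\flat$ into $w$. Since $w$ is symmetric, the $l!$ assignments of the same pairs contribute equally. Summing over the pairings of $S$ produces $\operatorname{Pf}(B_S)\prod_{j\in S}r_j^{j-1}$, where

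$$B_{jk}=2(1-d_jd_k)\mathbf 1[r_j>r_k].$$

Summing over the assignments of $S^c$ to the real eigenvalues removes their ordering and leaves the factor $\operatorname{sgn}(\lambda)\prod_{j\in S^c}\lambda_j^{j-1}$. Write $\lambda_j=\pm r_j$. The plus sign has weight $1$, and the minus sign has weight $d_jz$. Each variable occurs in just one factor of each term of the Pfaffian in (3). Summing over signs therefore gives $\operatorname{Pf}(B'_{S^c})\prod_{j\in S^c}r_j^{j-1}$, where

$$B'_{jk}=\begin{cases}(1+d_jz)(1-d_kz),&r_j<r_k,\\-(1-d_jz)(1+d_kz),&r_j>r_k.\end{cases}$$

For odd $n$, adjoin the index $n+1$ to $S^c$ with $\lambda_{n+1}=+\infty$, so that $B'_{j,n+1}=1+d_jz$ and $B_{j,n+1}=0$.

The sign of the shuffle $(S,S^c)$ is the sign in (2). By Lemma 2, then, $Ez^{N(X)}$ equals $E\operatorname{Pf}(B+B')$ times a constant independent of $z$. For $j<k\le n$,

$$(B+B')_{jk}=(1+d_jz)(1-d_kz)-2(1-z^2)d_jd_k\mathbf 1[r_j>r_k].$$

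Apply (2) to this new splitting. On a set $S$, the second summand has Pfaffian

$$(-1)^{\Sigma S-|S|/2}(1-z^2)^{|S|/2}F(r_S),$$

whose sign cancels the sign in (2). By (4), the Pfaffian of the first summand on $S^c$ is the product over $j\notin S$ in $c_S(z)$. This proves (6) up to the constant. At $z=1$ only $S=\emptyset$ contributes, and $c_\emptyset(1)=2^n$, which fixes the constant. #

## 4. THE PATH AFTER A RANDOM ORTHOGONAL TRANSFORMATION

Since $F$ takes both signs, (6) does not yet give a lower bound. We now show that the expectations in (6) are probabilities. The argument borrows the use of bidiagonal factorization from Stembridge [17], and the deletion of colliding pairs from the theory of coalescing particles [15], [19].

An *interval partition* $\Pi$ divides $\{1,\dots,k\}$ into blocks of consecutive integers. Let $\chi_\Pi(S)=1$ if $S$ meets every block in an even set, and $\chi_\Pi(S)=0$ otherwise.

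**Lemma 5.** For $X$ as in Section 3, there is a random interval partition $\Pi$ of $\{1,\dots,n\}$ such that $EF(r_S)=E\chi_\Pi(S)$ for all $S$.

*Proof.* It suffices to argue conditionally on the set of values $\xi_1<\dots<\xi_n$ of $r$. By Lemma 2, $r_j=\xi_{y_j}$, where the permutation $y$ has probability proportional to $\prod_jG_{j,y_j}$, and $G_{ja}=\xi_a^{j-1}$. All minors of this Vandermonde matrix are positive. By the Loewner–Whitney theorem [12], such a matrix is a product of nonnegative matrices, each upper or lower bidiagonal.

We prove a more general claim. Let $G=G_1\cdots G_m$ be any such product, with $m\ge0$. Let $b\in\{1,\dots,n\}^n$ satisfy $b_1\le\dots\le b_k$, where $1\le k\le n$. Then

$$V(S)=\sum_{\text{permutations }y}F(y_S)\prod_{j=1}^nG_{b_j,y_j},\qquad S\subseteq\{1,\dots,k\},$$

is a nonnegative combination of the functions $\chi_\Pi$. We use induction on $m+k$.

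Case (i). $b_a=b_{a+1}$ for some $a<k$. The weights are unchanged when $y_a$ and $y_{a+1}$ are exchanged. Hence

$$V(S)=V(S\,\triangle\,\{a,a+1\}).$$

This follows from the symmetry alone if $S$ contains exactly one of the two indices, and from (5) otherwise. Move the index $a+1$ to the end, and apply the induction hypothesis to the remaining $k-1$ indices. This represents $V$ on the sets avoiding $a+1$. In each resulting partition, put $a+1$ into the block of $a$. The functions $\chi_\Pi$ so obtained have the same invariance as $V$, so the representation holds for all $S$.

Case (ii). $b_1<\dots<b_k$ and $m>0$. Expanding $G_1$ writes $V$ as a nonnegative combination of the corresponding functions for $G_2\cdots G_m$ and vectors $b'$. Since $G_1$ is bidiagonal, every $b'$ that occurs satisfies $b'_1\le\dots\le b'_k$. The induction hypothesis applies.

Case (iii). $b_1<\dots<b_k$ and $m=0$. Only $y=b$ can contribute, so $V(S)=0$ for $S\ne\emptyset$. Take the partition into singletons.

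This proves the claim. Now take $k=n$ and $b_j=j$, and divide by $V(\emptyset)$. #

**Theorem 1.** Let $M$ be nonsingular and let $Q$ be uniform on $O(n)$. There is a random variable $C\in\{1,\dots,n\}$ such that

$$Ez^{N(QM)}=E\Big(\frac{1+z}{2}\Big)^{C},\qquad EC\le1+\sqrt{\frac{(n-1)\ln\kappa(M)}2}.\tag{7}$$

Consequently

$$p(M)\ge2^{-\min\{n,\;1+\sqrt{(n-1)\ln\kappa(M)/2}\}}.\tag{8}$$

*Proof.* First let $X$ be isotropic, with a density compactly supported in the nonsingular matrices. Let $C$ be the number of blocks of the partition in Lemma 5.

For fixed $\Pi$, the sum $\sum_Sc_S(z)\chi_\Pi(S)$ factors over the blocks. Keeping track of the parity of $|S\cap[1,j]|$ shows that a block of length $m$ contributes $(T^m)_{11}$, where

$$T=\begin{pmatrix}1+z&\sqrt{1-z^2}\\\sqrt{1-z^2}&1-z\end{pmatrix}.$$

Since $T^2=2T$, this contribution is $2^m(1+z)/2$. Thus (6) gives $Ez^{N(X)}=E((1+z)/2)^C$.

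To estimate $EC$, put $\eta_j=\ln(r_{j+1}/r_j)$ and $\theta_j=\tanh(|\eta_j|/2)$. The indices $j$ and $j+1$ lie in different blocks with probability

$$1-EF(r_j,r_{j+1})=E\operatorname{sgn}\eta_j.$$

By Lemma 2, exchanging $r_j$ and $r_{j+1}$ multiplies the density by $e^{-\eta_j}$. Hence the conditional mean of $\operatorname{sgn}\eta_j$ given $|\eta_j|$ is $\theta_j$. It follows that

$$EC=1+\sum_{j<n}E\theta_j,\qquad E\ln\frac{r_n}{r_1}=\sum_{j<n}E\big(|\eta_j|\theta_j\big)\ge2\sum_{j<n}E\theta_j^2.$$

Now $r_n$ is the length of the first column of $X$, and $1/r_1$ is the length of the last row of $X^{-1}$. Given the singular values, their mean squares are $\|X\|_F^2/n$ and $\|X^{-1}\|_F^2/n$. Jensen's inequality gives $E\ln(r_n/r_1)\le E\ln\kappa(X)$. By the Cauchy–Schwarz inequality,

$$EC\le1+\sqrt{(n-1)E\ln\kappa(X)/2}.$$

Next take $X=UM'V$, with independent factors, where $U,V$ are uniform on $O(n)$ and $M'$ has a density on a small ball about $M$. The spectrum of $X$ has the same law as that of $QM'$.

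We claim that $QM$ almost surely has distinct eigenvalues. By the singular value decomposition, we may suppose $M$ positive diagonal. The discriminant of $QM$ is analytic on each component of $O(n)$, so it suffices to find a nonzero value on each. Take $Q$ block diagonal, with $2\times2$ rotations through angles near $\pi/2$, chosen so that the resulting conjugate pairs are distinct. As the parity of $n$ and the component require, let the last block be $(\pm1)$ or $\operatorname{diag}(1,-1)$. This proves the claim.

As the ball shrinks, $N(QM')$ therefore converges in law to $N(QM)$. A subsequential limit of the laws of $C$ satisfies (7). Setting $z=0$ gives $p(M)=E2^{-C}\ge2^{-EC}$, and (8) follows. #

Note: Since $Q$ and $-Q$ have the same law, $EC=2EN(QM)$ is the expected number of real eigenvalues of $QM$, so (7) bounds that number too. Also, suppose $f$ is $C^1$ with Jacobian $M$ at a zero $x^*$. By Lemma 1 and Fatou's lemma, the probability of convergence has lower limit at least $p(M)$ as $\omega\to x^*$.

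## 5. THE ANALYSIS WHEN THE TRANSFORMATION IS ARBITRARY

To bound $p^*$ from above, we construct random systems that are difficult for every $A$. In the limit, $A$ will only reweight a Gaussian vector by a symmetric convex function. The next lemma gives a bound independent of that function.

Put $q_s(u)=\operatorname{erfc}(u/(2\sqrt s))$. This function is decreasing and log-concave, and satisfies $\partial_sq_s=q_s''$ and $q_s(0)=1$. In particular,

$$q_s(u+v)\le q_s(u)q_s(v)\qquad(u,v\ge0).\tag{9}$$

**Lemma 6.** Let $h(y)=\int e^{a\cdot y}\nu(da)$, where $\nu\ne0$ is a finite, compactly supported, permutation invariant positive measure on $R^n$. Let $Y$ have density proportional to $h(Y)e^{-|Y-y|^2/(2s)}$. If $S=\{j_1<\dots<j_{2m}\}$ and $y_{j_1}\le\dots\le y_{j_{2m}}$, then

$$EF(Y_S)\le g_S(s,y):=\prod_{i=1}^mq_s(y_{j_{2i}}-y_{j_{2i-1}}).$$

*Proof.* Let $\beta$ be standard Brownian motion in $R^n$, and put

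$$h_s(y)=Eh(y+\beta_s),\qquad v_S(s,y)=E\big[h(y+\beta_s)F((y+\beta_s)_S)\big].$$

We must show that $D=h_sg_S-v_S$ is nonnegative on the closure of $\Omega=\{y_{j_1}<\dots<y_{j_{2m}}\}$. We use induction on $m$, the case $m=0$ being trivial.

Suppose first that $y_{j_a}=y_{j_{a+1}}$, and let $S'$ omit these two indices. Symmetry and (5) give $v_S=v_{S'}$, which is at most $h_sg_{S'}$ by induction. For odd $a$ we have $g_{S'}=g_S$, and for even $a$ we have $g_{S'}\le g_S$ by (9). Thus $D\ge0$ on the boundary of $\Omega$.

Each of $h_s$, $g_S$ and $v_S$ solves the heat equation. Therefore

$$\big(\partial_s-\tfrac12\nabla^2\big)D=-\nabla h_s\cdot\nabla g_S.$$

Since $h_s$ is symmetric and convex, $(\partial_k-\partial_j)h_s\ge0$ whenever $y_j\le y_k$. Since $q_s$ decreases, the right side is nonnegative on $\Omega$.

For $y\in\Omega$, Itô's formula now shows that $D(s-u,y+\beta_u)$, $0\le u<s$, stopped on leaving $\Omega$, is a supermartingale. It is dominated by a constant multiple of the integrable variable $\sup_{u\le s}h_{s-u}(y+\beta_u)$. At an exit its value is nonnegative. If there is no exit, it tends to zero almost surely as $u\to s$, because $F$ vanishes on increasing sequences. Hence $D(s,y)\ge0$. #

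**Theorem 2.** We have $p^*(n,\infty)=2^{-n}$, and the uniform law on $O(n)$ attains this value. For $0<L<\infty$,

$$p^*(n,L)\le\left(1-\frac12\operatorname{erf}\sqrt{\frac{L}{8(n+1)}}\right)^{n-1}.\tag{10}$$

For all $n\ge2$ and $L\ge0$, with absolute implied constants,

$$\ln\frac1{p^*(n,L)}=\Theta\big(\min\{n,\,1+\sqrt{nL}\}\big).\tag{11}$$

*Proof.* Fix $\tau>0$. For large $m$, let $K=\lceil m/(2\tau)\rceil$ and $M_m=X_1\cdots X_m$. The factors are independent, each with density proportional to

$$|\det X|^{K-n}e^{-\|X\|_F^2/2}.$$

By Lemma 2, the $r_j(X_i)$ are independent chi variables with $K-n+j$ degrees of freedom.

For independent isotropic factors, the vector $r$ of the product is distributed as the coordinatewise product of the vectors of the factors. To see this, write the rightmost factor as $UR$, absorb $U$ into its left neighbor, and continue.

The logarithm of a chi variable with $k$ degrees of freedom has cumulant generating function

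$$u\mapsto\frac u2\ln2+\ln\Gamma\Big(\frac{k+u}2\Big)-\ln\Gamma\Big(\frac k2\Big).$$

Its variance, and the increase of its mean from $k$ to $k+1$, are both asymptotic to $1/(2k)$. Each higher cumulant is $O(k^{-2})$. Consequently, after a common constant is subtracted from all coordinates, $\ln r(M_m)$ converges in law to $\tau y+\sqrt\tau Z$. Here $y=(0,1,\dots,n-1)$ and $Z$ is standard Gaussian.

Now fix $A$, and let $U,V$ be independent and uniform on $O(n)$. The spectrum of $AM_m$ has the same law as that of $UAVM_m$, which is isotropic and has a density. The vector $a=\ln r(UAV)$ has law $e^{y\cdot a}\nu_0(da)$, where $\nu_0$ is permutation invariant and compactly supported. This follows from Lemma 2 on perturbing $A$ in a shrinking ball, since $r$ is a continuous function of the matrix.

After the same centering and division by $\tau$, the vector $\ln r(UAVM_m)$ converges in law to

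$$Y=(a+\tau y+\sqrt\tau Z)/\tau,$$

with $a$ and $Z$ independent. The density of $Y$ is proportional to

$$e^{-\tau|Y-y|^2/2}\int e^{a\cdot Y}e^{-|a|^2/(2\tau)}\,\nu_0(da).$$

Thus Lemma 6 applies with $s=1/\tau$. Put $q=\operatorname{erfc}(\sqrt\tau/2)$. By (9),

$$EF(Y_S)\le q^{\ell(S)},\qquad \ell(S)=\sum_i(j_{2i}-j_{2i-1}).$$

Send $S$ to the set of integers in $\bigcup_i[j_{2i-1},j_{2i})$, which has $\ell(S)$ elements. This is a bijection from the even subsets of $\{1,\dots,n\}$ onto all subsets of $\{1,\dots,n-1\}$. Hence $\sum_Sq^{\ell(S)}=(1+q)^{n-1}$.

The function $F$ is bounded, is continuous almost everywhere, and depends only on relative order. Also $c_S(0)=1$. Lemma 4 therefore gives

$$\limsup_{m\to\infty}P\{N(AM_m)=0\}\le2^{-n}(1+q)^{n-1}.\tag{12}$$

By the reverse Fatou lemma, (12) also holds for random $A$ independent of $M_m$. Letting $\tau\to\infty$ proves $p^*(n,\infty)\le2^{-n}$, and Theorem 1 gives equality.

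For (10), observe that $X_i^TX_i$ is Wishart with $K$ degrees of freedom. Its mean is $KI$, and its inverse has mean $I/(K-n-1)$ [11]. Hence

$$E\|M_m\|_F^2=nK^m,\qquad E\|M_m^{-1}\|_F^2=n(K-n-1)^{-m}.$$

By Jensen's inequality,

$$E\ln\kappa(M_m)\le\frac m2\ln\frac K{K-n-1}\longrightarrow(n+1)\tau.$$

Take $\tau=L/(2(n+1))$. Since $\ln\kappa\ge0$, Markov's inequality gives $\liminf P\{\ln\kappa(M_m)\le L\}\ge1/2$. Conditioning on this event at most doubles the bound (12), which proves (10).

Finally, $N(AM)=0$ requires $\det(AM)>0$. Testing $M=I$ and a reflection shows that $p^*(n,L)\le1/2$. Together with (10) and the inequality $\operatorname{erf}u\ge\operatorname{erf}(1)\min\{u,1\}$ for $u\ge0$, this gives the lower bound in (11). The upper bound is (8). #

The random choice can be replaced by a fixed list of trials at polynomial extra cost.

**Theorem 3.** Let $0\le L\le\infty$ and $p_0=2^{-\min\{n,\,1+\sqrt{(n-1)L/2}\}}$. There exists a list of $O(n^3\log n/p_0)$ orthogonal matrices such that every nonsingular $M$ with $\ln\kappa(M)\le L$ has $N(QM)=0$ for some member $Q$. Any list of nonsingular matrices with this property has at least $1/p^*(n,L)$ members.

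*Proof.* For the lower bound, choose $A$ uniformly from the list.

For the upper bound, consider the semialgebraic sets $\mathcal G_M=\{Q:N(QM)=0\}$. By Theorem 1, those with $\ln\kappa(M)\le L$ have measure at least $p_0$. We bound the Vapnik–Chervonenkis dimension of this family.

By Hermite's theorem, a nonsingular $X$ has $N(X)=0$ exactly when the symmetric matrices $(\operatorname{tr}X^{i+j})$ and $(\operatorname{tr}X^{i+j+1})$, $0\le i,j<n$, have equal signatures. By Descartes' rule, the signs of the coefficients of their characteristic polynomials determine these signatures. Thus membership of a given $Q$ in $\mathcal G_M$ is decided by the signs of $2n$ polynomials of degree at most $2n^2$ in the entries of $M$.

A family of $k\ge v\ge2$ polynomials of degree at most $D$ in $v$ variables has at most $(50Dk/v)^v$ sign patterns [9, Theorem 6.2.1]. If $d\ge n$ matrices are shattered, it follows that $2^d\le(200nd)^{n^2}$. So the dimension is $d=O(n^2\log n)$.

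By the $\varepsilon$-net theorem [9, Theorem 10.2.4], some $O((d/p_0)\log(1/p_0))$ points meet every set of measure at least $p_0$ in the family. Since $p_0\ge2^{-n}$, the bound follows. #

## 6. GEOMETRIC ILLUSTRATIONS

In the plane the probability can be found directly. Let $M$ have singular values $\sigma_1,\sigma_2$. With probability $1/2$ we have $\det(QM)<0$, and there is a negative eigenvalue. Otherwise the trace of $QM$ is $(\sigma_1+\sigma_2)\cos\theta$ with $\theta$ uniform, and failure occurs when the trace is at most $-2\sqrt{\sigma_1\sigma_2}$. Therefore

$$p(M)=\frac12-\frac1{2\pi}\arccos\sqrt{\frac2{1+\kappa(M)}}.$$

This decreases from $1/2$ to $1/4$ as $\kappa$ grows.

The divergent example in [8, Section 6] is $f=(x+y-10,\ 2x-y-5)$, where we read the first sign so that the zero is $(5,5)$, as the transformed system there requires. Here $\kappa=7/6$, and about $45.5$ percent of all orthogonal transformations make the path converge.

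The planar bound $1/4$ has a simple explanation. For every $M$, one of the four diagonal sign matrices $D$ gives $DM$ positive determinant and nonnegative trace. Since the scalar labeling is organized by orthants, one might expect the $2^n$ sign changes to explain Theorem 1 in the same way. They already fail in $R^3$. Take

$$M=\begin{pmatrix}5&1&0\\0&0&1\\26&5&0\end{pmatrix},\qquad\det M=1.$$

If $\det D=-1$, then $DM$ has a negative eigenvalue. If $\det D=1$, then

$$\det(\lambda I+DM)=\lambda^3+5D_{11}(\lambda^2-\lambda)+1.$$

This is negative at $\lambda=1/2$ when $D_{11}=1$, and at $\lambda=2$ when $D_{11}=-1$. Thus all eight choices of signs give a divergent path from almost every start. By Theorem 1, at least one eighth of all orthogonal transformations nevertheless give a path that converges from every start.
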